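# A sharp trade-off between speed and generalization for Gauss-Newton

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the Gauss-Newton method (GN) can train a mean-field one-hidden-layer network before it stops learning features. We analyze the exact, discrete, full-batch iteration, with both layers trained to interpolation. The inputs consist of a low-dimensional signal and high-dimensional noise of total variance $d$. The training error decays at the rate set by the step size $\eta$, but the test error has a phase transition. For $N$ samples with $d^{3/2}\ll N\ll d^2$, it occurs at an explicit multiple of $\sqrt{N/(d^2\log(d^2/N))}$. With larger steps the network predicts like a linear regression. For single-index targets we also compute the limit on the other side: the step size soft-thresholds the quadratic component of the target. For quadratic single-index targets, the resulting law $N\approx\eta^2d^2$ holds over the whole range $d\ll N\ll d^2$. The cost of speed is incurred in the first iteration, and a short first step removes it.

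## 1 Introduction

Gauss-Newton methods fit over-parameterized networks in few iterations, however ill-conditioned the problem is. Whether the result generalizes is much less clear. Arbel, Menegaux and Wolinski [1] studied exact GN on mean-field networks whose linear layer starts at zero. In their experiments, large steps interpolate quickly but give poor features, and small steps do the opposite. They also observed *hidden learning*: good features form while the training and test losses are still flat. They left the theory of both effects open. Poor generalization of exact GN has since been reported for deep networks [4].

Neither standard simplification captures this trade-off. The continuous-time limit removes the step size, and the kernel limit removes feature learning. One has to follow the discrete iteration as the number of steps, the sample size and the dimension grow together.

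**Contributions.** We do so in a signal-plus-noise model, for smooth activations such as SiLU.

1. We prove that discrete GN converges from a zero linear layer, with no near-optimality condition (Proposition 1).
2. We locate the transition in the test error, including its constant, for every target with a quadratic component. For single-index targets we obtain the limiting predictor on both sides (Theorem 1). This also proves hidden learning and gives the iteration at which it begins.
3. We show that the exponent in $N\approx\eta^2d^2$ is exact between $N\approx d$ and the kernel requirement $N\approx d^2$ (Theorem 2). Only the first step size enters this law.

## 2 Related work

**Convergence and generalization of second-order methods.** Convergence is known when the network stays close to its linearization [5, 7, 15, 19]. In the mean-field limit, [1] proves it in continuous time from an almost optimal linear layer. The effects of preconditioning and whitening on generalization are studied in [2, 18]. Ishikawa and Karakida [12] noted that a zero last layer biases second-order updates toward the random-features solution. Our analysis starts from the same effect and determines when later iterations overcome it.

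**Feature learning in high dimension.** Sharp results are available for one gradient step [3, 9] and for gradient descent with a sample size proportional to the dimension [13]. The role of a label-weighted second moment in driving the hidden weights is familiar from [10]. Our data model is a version of the spiked covariates model [11], with nearly orthogonal noise as in [6]. The fact that noise acts as a ridge also appears in [11], and the link between a large output scale and lazy training is due to [8]. To control non-commuting matrix products we use complex interpolation, an idea borrowed from multivariate trace inequalities [17].

## 3 Setup and preliminaries

### 3.1 Regression with a signal hidden in noise

An input is $x=(s,\zeta)\in\mathbb R^p\times\mathbb R^D$, with label $y$. We observe $N$ independent samples and let $d\to\infty$.

**(A) Data.** The pair $(s,y)$ is bounded and its law does not depend on $d$. The signal $s$ has a density, and $y$ is not almost surely an affine function of $s$. The noise $\zeta\sim\mathcal N(0,\frac dD I_D)$ is independent of $(s,y)$, and $D\ge d^{10}$. Finally, $N=\lceil d^\nu\rceil$ for a fixed $\nu\in(1,2)$.

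This covers teacher networks acting on $s$, with or without bounded label noise. The algorithm below is rotation equivariant, so it does not use the location of the signal.

The test error is $R(f)=\mathbb E(y-f(x))^2$. Let $\ell^\star$ be the best linear form in $s$, and $q^\star$ the best sum of a linear and a quadratic form. Denote their errors by $R_1$ and $R_2$, and that of the best affine function by $R_{\rm aff}$. If $s$ and $y$ are centered, then $R_{\rm aff}=R_1$. Put
$$H=\mathbb E\big[(y-\ell^\star(s))\,ss^\top\big].$$
Then $H\ne0$ exactly when $R_2<R_1$.

**Mean-field network.** Neurons are indexed by their initial hidden weight $u_0\sim\mathcal N(0,I/d)$. The parameter $w=(v,u)$ is a square-integrable function of $u_0$, and
$$f_w(x)=\tau\,\mathbb E_{u_0}\big[v\,\sigma(u^\top x)\big].$$
The output scale $\tau\in(0,1]$ is arbitrary and may depend on $d$. For a standard Gaussian $g$, put $\sigma_i=\mathbb E\sigma^{(i)}(g)$ and $V=\operatorname{Var}\sigma(g)$.

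**(B) Activation.** The first three derivatives of $\sigma$ are bounded and continuous, and $\sigma_0\sigma_1\sigma_2\neq0$.

SiLU, GELU and softplus satisfy (B).

### 3.2 The Gauss-Newton iteration

Let $J_k$ be the Jacobian of the training outputs at $w_k$, let $A_k=J_kJ_k^\top$, and let $r_k=(y_n-f_{w_k}(x_n))_{n\le N}$. Starting from $v_0=0$, we iterate
$$w_{k+1}=w_k+\eta_kJ_k^\top A_k^{-1}r_k. \tag{1}$$
The first step has size $\eta_0$, and all later steps have size $\eta$.

**(C) Step sizes.** For a fixed $c_0>0$,
$$d^{-1/2+c_0}\le\eta_0\le\eta\le\tfrac12,\qquad \theta:=\frac{\eta\sqrt N}{\eta_0d}\le d^{-c_0}.$$

For a constant step size, the condition on $\theta$ holds automatically once $c_0$ is small enough. Assumptions (A)–(C) are in force throughout. Limits of random quantities are in probability over the training set.

## 4 Convergence analysis

Put $t_k=1-(1-\eta_0)(1-\eta)^{k-1}$ for $k\ge1$, and $t_\infty=1$.

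**Proposition 1.** *With probability tending to one, all iterates are well defined and converge to an interpolating network $w_\infty$. Moreover, for some $c>0$ and all $k\ge1$,*
$$\max_n|f_{w_k}(x_n)-t_ky_n|\le d^{-c}(1-t_k).$$

Thus about $\eta^{-1}\log(1/\epsilon)$ iterations reduce the residual to $\epsilon$. To leading order, the training outputs follow the same straight line for every step size. All proofs are in Appendix A.

## 5 Generalization analysis

Choose an iteration $k=k(d)$, possibly infinite, and define
$$\hat f=f_{w_k}/t_k,\qquad K=t_k/\eta_0 .$$
We assume $K\to\infty$. The main case is $k=\infty$, where $\hat f$ is the trained network and $K=1/\eta_0$.

### 5.1 The transition

When $H\neq0$, let
$$K_c=\frac{\mathbb E\sigma'(g)^2}{|\sigma_2|\,\|H\|_{\rm op}}\sqrt{\frac{R_{\rm aff}}{2V}}\;\sqrt{\frac{d^2}{N}\log\frac{d^2}{N}}.$$

**Theorem 1.** *Suppose that $3/2<\nu<2$, $H\ne0$ and $K/K_c\to\lambda\in[0,\infty)$.*

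1. *If $\lambda<1$, then $\hat f\to\ell^\star$ in $L^2$, so $R(\hat f)\to R_1$.*
2. *If $\lambda>1$, there is a constant $c>0$ such that $R(\hat f)\le R_1-c$ with probability tending to one.*
3. *If $\lambda>1$ and $p=1$, then $\hat f\to q^\star-\lambda^{-1}(q^\star-\ell^\star)$ in $L^2$.*

**The step size as a regularizer.** Put $\eta_c=1/K_c$. For $p=1$ and a fixed ratio $\eta_0/\eta_c\neq1$, the interpolating network satisfies
$$R(f_{w_\infty})\longrightarrow R_2+(R_1-R_2)\min\{1,(\eta_0/\eta_c)^2\}.$$
Its quadratic coefficient is the optimal one multiplied by $(1-\eta_0/\eta_c)_+$. This is the effect of an $\ell_1$ penalty proportional to $\eta_0$.

**Hidden learning.** Take a constant step $\eta=o(\eta_c)$ and $k=\lfloor\lambda K_c\rfloor$. Then $t_k\to0$ and $K/K_c\to\lambda$. The training and test losses are still at their initial values, up to $o(1)$. Yet as soon as $\lambda>1$, rescaling the linear layer by $1/t_k$ beats every linear form.

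### 5.2 The trade-off curve

**Theorem 2.** *Let $1<\nu<2$ and $K=d^{\kappa+o(1)}$ with $0<\kappa<1/2$.*

1. *If $\nu<2-2\kappa$, then $\hat f\to\ell^\star$ in $L^2$, for every target.*
2. *If $\nu>2-2\kappa$, then $R(\hat f)\le R_2+o(1)$ in each of the following cases:*
   - *(a) $p=1$ and $y=q^\star(s)$, so that $R(\hat f)\to0$;*
   - *(b) $p$ and the target are arbitrary, and $\eta_0\ge d^{-1/(20p)}$.*

For example, take $y=s^2$ and a constant step $\eta=d^{-\kappa}$. The test error vanishes above $N=\eta^2d^{2+o(1)}$ and tends to $R_1$ below it. The random-features interpolant has error $R_{\rm aff}+o(1)$ throughout this range (Lemmas 1 and 4).

**One short step removes the trade-off.** Fix any $\nu\in(1,2)$ and a small $c>0$. Take $\eta_0=d^{-c}\sqrt N/d$ and $\eta=d^{-2c}$. Then $y=s^2$ is learned in $d^{2c}\log d$ iterations. By contrast, reducing $\tau$ changes none of the limits above.

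**Remark.** The mechanism is as follows. The first step can move only the linear layer, and fitting $\eta_0y$ requires output weights of size $\eta_0\sqrt N$. These are so large that the hidden layer then memorizes the remaining labels by a tiny movement along the noise vectors. Meanwhile, the signal part of a neuron grows like $d^{-1/2}e^{z\Gamma}$. Here $z$ is its nearly Gaussian normalized output weight, and $\Gamma\asymp K\sqrt N/d$. Using the signal becomes cheaper than memorizing when its mean square reaches $d/N$. This happens at $\Gamma^2\asymp\log(d^2/N)$.

## 6 Conclusion

In this model, the trade-off observed in [1] is a sharp law between the number of iterations and the number of samples, and its cause is the first step. The analysis assumes infinite width, a smooth activation, no damping and nearly orthogonal noise. It does not cover the isotropic inputs of the experiments in [1]. The critical constant for $\nu\le3/2$ and the exact error curve for $p>1$ remain open, as does Theorem 2(2) outside cases (a) and (b).

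## A Proofs

**Notations.** On $\mathbb R^N$ we use $\langle\alpha,\beta\rangle=N^{-1}\sum_n\alpha_n\beta_n$ and its norm $\|\cdot\|$. Products and functions act entrywise, as in $\langle\beta,\sigma'(h)s\rangle=N^{-1}\sum_n\beta_n\sigma'(h_n)s_n$. Euclidean and operator norms are written $|\cdot|$. From now on, $\mathbb E$, $\mathbb P$ and $\|\cdot\|_2$ refer to the neuron.

We write $X\lesssim Y$ for $X\le CY$. We write $X\prec Y$, or $X=O_\prec(Y)$, for $|X|\le d^{o(1)}Y$. The constants $c,C>0$ may change from line to line. A set of neurons is *negligible* if its probability decays faster than every power of $d$, and neurons outside such a set are *typical*. The integrands below have polynomially bounded moments, so negligible sets can be discarded.

Let $Q=(\zeta_n^\top\zeta_{n'}/d)_{n,n'}$. We fix a training set with three properties:

- $|Q-I|\le d^{-4}$;
- the empirical moments of $(s,y)$ up to order four are accurate to $d^{-1/4}$;
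- the bound (F3) of Section A.6 holds for the class in Lemma 4.

These hold with probability tending to one. All estimates are uniform over such training sets and over iterations.

### A.1 Rescaling and the first step

Set
$$\mu=\sqrt{d/N},\quad \chi=\frac1{\eta_0\sqrt d},\quad a=\eta_0\sqrt N=\frac1{\mu\chi},\quad \theta_j=\theta(1-t_j),\quad T=\frac{K\sqrt N}{d}.$$
Then $\mu,\chi,\theta\le d^{-c}$, and
$$a\mu^2\theta=\eta,\qquad \sum_{1\le j<k}\theta_j=(1-1/K)T,\qquad T\le\theta/\eta=\chi/\mu. \tag{2}$$

We describe a neuron by $z=\tau v/a$, by the signal part $b\in\mathbb R^p$ of $u$, and by $\xi_n=u^\top(0,\zeta_n)$. Its preactivations are $h_n=b^\top s_n+\xi_n$. For $j\ge1$ put $\beta_j=aN\eta A_j^{-1}r_j$. Iteration (1) becomes
$$\Delta b=z\langle\beta,\sigma'(h)s\rangle,\qquad \Delta\xi=\mu^2z\,Q(\beta\sigma'(h)),\qquad \Delta z=\tau^2a^{-2}\langle\beta,\sigma(h)\rangle. \tag{3}$$

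The first step leaves $u$ fixed. Hence $b_1\sim\mathcal N(0,I/d)$ and $\xi_1=Q^{1/2}g$, where now $g\sim\mathcal N(0,I_N)$ is independent of $b_1$. Also $r_1=(1-\eta_0)y$ and
$$z_1=\sqrt N\langle\alpha,\sigma(h)\rangle,\qquad \alpha=G^{-1}y,\qquad G=\mathbb E\,\sigma(h)\sigma(h)^\top .$$
Define
$$\bar\sigma(t)=\mathbb E\sigma(t+g_1),\qquad \bar f_j(s)=a\,\mathbb E[z_j\bar\sigma(b_j^\top s)],\qquad z^\circ=\sqrt N\langle\alpha,\sigma(g)-\sigma_0\rangle .$$
Finally, put $\varsigma^2=\mathbb E(z^\circ)^2=V\|\alpha\|^2$ and $\rho=\varsigma^2\,\mathbb E\sigma'(g_1)^2$.

**Lemma 1.** *The matrix $G$ is invertible, $\|\alpha\|_\infty\lesssim1$, and $\varsigma^2\to R_{\rm aff}/V$. The function $\bar f_1/\eta_0$ converges uniformly to the best affine predictor. Typical neurons satisfy $|z_1-z^\circ|\le d^{-c}$.*

*Proof.* Replacing $\xi_1$ by $g$ changes each entry of $G$ by $O(d^{-4})$. Put $\bar m(s)=\mathbb E\bar\sigma(b_1^\top s)=\sigma_0+O(1/d)$. Taylor expansion and the symmetry of $b_1$ give
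$$\mathbb E\,\bar\sigma(b_1^\top s)\bar\sigma(b_1^\top s')=\bar m(s)\bar m(s')+\sigma_1^2s^\top s'/d+O(d^{-2}). \tag{4}$$
Diagonal entries of $G$ have an additional term $V+O(d^{-1/2})$. Thus $G$ is the sum of $VI$, the positive semidefinite matrix given by the two main terms of (4), and a symmetric matrix with absolute row sums $o(1)$.

It follows that $\|\alpha\|\lesssim1$, and then that
$$\phi(s)=N\langle\alpha,\bar m\rangle\bar m(s)+\sigma_1^2\mu^{-2}\langle\alpha,s\rangle^\top s$$
has bounded empirical norm. The empirical Gram matrix of $(\bar m,s)$ has an invertible limit, so
$$|\langle\alpha,\bar m\rangle|\lesssim1/N,\qquad|\langle\alpha,s\rangle|\lesssim\mu^2.$$
Hence $\phi$ is uniformly bounded, $\|\alpha\|_\infty\lesssim1$, and $V\alpha=y-\phi+o(1)$. This vector is asymptotically orthogonal to affine functions, so $\phi$ converges to the best affine predictor. This gives the limit of $\varsigma^2$, and (4) gives $\bar f_1/\eta_0=\phi+o(1)$.

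For the last claim, replace $\xi_1$ by $g$ in $z_1$, at cost $O(d^{-3}\|g\|)$. Given $b_1$, the difference with $z^\circ$ is an $O(|b_1|)$-Lipschitz function of $g$. For $|b_1|\prec d^{-1/2}$, its mean is
$$\sqrt N\langle\alpha,\bar\sigma(b_1^\top s)\rangle\prec N^{-1/2}+\mu+\sqrt N/d.$$
Gaussian concentration concludes the proof. ∎

Let $Z=1+|z_1|+|z^\circ|+\sqrt d\,|b_1|+\|g\|$. It has bounded moments, and $Z\lesssim\log d$ for typical neurons.

### A.2 Control of the iterates: proof of Proposition 1

Define
$$Y_j=\frac{r_j}{1-t_j},\quad e_j=\frac{\rho\beta_j}{\theta_j},\quad \mathcal E_j=\langle e_j,Y_j\rangle,\quad B_j=\sum_{i<j}\theta_i\sqrt{\mathcal E_i},\quad \varepsilon_j=\mu(1+B_j).$$

**Lemma 2.** *For every $j\geq1$, the matrix $A_j$ is invertible and*
$$(1-o(1))\|e_j\|^2+\frac{\rho}{\mu^2\theta_j^2}\,\mathbb E\big[|\Delta b_j|^2+a^2|\Delta z_j|^2\big]\le\mathcal E_j\lesssim1, \tag{5}$$
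$$\|e_j\|_\infty\lesssim1+\sqrt{\mathcal E_j}/\mu,\qquad \|Y_j-y\|_\infty\prec\eta\sum_{i<j}\theta_i(\mathcal E_i+\mu^2)\lesssim\theta. \tag{6}$$
*Moreover, $\varepsilon_j\lesssim\mu+\chi$, and*
$$|z_j-z_1|\lesssim\varepsilon_j^2Z,\qquad |b_j|\lesssim(1+B_j)Z,\qquad \|\xi_j-g\|\lesssim\mu\varepsilon_jZ, \tag{7}$$
$$\Big\|\max_{i\le j}|b_i|\Big\|_2\lesssim d^{-1/2}+\mu B_j\le\varepsilon_j. \tag{8}$$

*Proof.* We argue by induction, starting from $Y_1=y$. Suppose that (5) and (6) hold before time $j$, and that the bound on $Y_j$ holds.

**Size of the weights.** We have $\sum_{i<j}\|\beta_i\|\lesssim B_j\lesssim\chi/\mu$. Put $Z^*=\max_{i\le j}|z_i|$. By (3), for $i\le j$,
$$|b_i|+\|\xi_i\|\lesssim Z+B_jZ^*,\qquad |z_i-z_1|\lesssim a^{-2}B_j(Z+B_jZ^*).$$
Since $a^{-1}\le\mu$ and $\varepsilon_j=o(1)$, we obtain $Z^*\lesssim Z$, and (7) follows. Summing (5) gives (8). The first bound in (6) gives $\|\xi_j-\xi_1\|_\infty\lesssim\chi Z$.

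**The linear system.** The equation $A_j\beta_j=aN\eta r_j$ reads
$$\Xi\beta_j+\mu^{-2}\mathbb E\big[z\sigma'(h)\,\Delta b^\top s\big]+\mu^{-2}\mathbb E\big[\Delta z\,\sigma(h)\big]=\theta_jY_j, \tag{9}$$
where $\Xi_{nn'}=Q_{nn'}\mathbb E[z^2\sigma'(h_n)\sigma'(h_{n'})]$.

The previous bounds give $\|h_n-g_n\|_2\lesssim\chi$ for every $n$, and $z_j=z^\circ+O(d^{-c})$ in $L^4$. Removing the $n$-th summand changes $z^\circ$ by $O(N^{-1/2})$ in $L^4$. Therefore $\Xi-\rho I$ has absolute row sums $O(d^{-c})$. In particular, $A_j\succeq a^2d\,\Xi$ is invertible.

Taking the inner product of (9) with $\beta_j$ and using (3) gives the first inequality in (5). The second follows from $\mathcal E_j\le\|e_j\|\|Y_j\|$. Bounding each coordinate of the expectations in (9) by Cauchy–Schwarz and (5) gives the first part of (6).

**The next residual.** By (5) and (6), $\|\Delta h_n\|_2\lesssim\mu\theta_j(\sqrt{\mathcal E_j}+\mu)$. Taylor's formula yields
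$$\|r_{j+1}-(1-\eta)r_j\|_\infty\lesssim a\max_n\mathbb E\big[|z||\Delta h_n|^2+|\Delta z||\Delta h_n|\big]\prec a\mu^2\theta_j^2(\mathcal E_j+\mu^2).$$
Dividing by $1-t_{j+1}$ and using (2) proves the bound on $Y_{j+1}$.

The constants obtained for the linear system depend only on fixed bounds for $\|Y_j\|_\infty$, $\|z_j\|_2$ and $\|h_n\|_2$. These quantities stay within $o(1)$ of their values at $j=1$, so the constants do not grow with $j$. ∎

Proposition 1 follows from (6), since the steps $\|w_{j+1}-w_j\|_2\le d^C\theta_j$ are summable. The total movement after $\eta^{-1}\log^2d$ iterations is smaller than every power of $d$. We may therefore assume $k\le d$ from now on.

### A.3 Learned and memorized parts: proof of Theorem 2(1)

Put $\pi_j=\theta_j/T$, so that $\sum_{j<k}\pi_j=1-o(1)$. Define
$$L_j=\sigma_1\langle\beta_j,s\rangle,\qquad M_j=\sigma_2\langle\beta_j,ss^\top\rangle,\qquad \psi_j(s)=\frac{\mathbb E[z_j\bar\sigma'(b_j^\top s)\,\Delta b_j^\top s]}{\mu^2\theta_j}.$$
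The next lemma shows that step $j$ learns $\psi_j$ and memorizes $e_j$.

**Lemma 3.** *For $j<k$ and typical neurons,*
$$\Delta b_j=z_j\Big[L_j+M_jb_j+O\big(\|\beta_j\|\min(|b_j|,|b_j|^2)\big)+O_\prec(\|\beta_j\|\mu\varepsilon_j)\Big]. \tag{10}$$
*Also $|L_j|\prec\theta_j\sqrt{\mathcal E_j}\,\varepsilon_j$, so $\langle e_j,s\rangle=o(1)$. Finally,*
$$\|y-\psi_j-e_j\|\le d^{-c},\qquad \sup_s\Big|\bar f_k/t_k-\sum_{j<k}\pi_j\psi_j\Big|=o(1). \tag{11}$$

*Proof.* Let $\beta$ be any vector that does not depend on the neuron. Hoeffding's inequality and a union bound over an $N^{-1}$-net give, for typical $g$,
$$\sup_{|b|\le d}\big|\langle\beta,(\sigma'(g+b^\top s)-\bar\sigma'(b^\top s))s\rangle\big|+\big|\langle\beta,(\sigma''(g)-\sigma_2)ss^\top\rangle\big|\prec\frac{\|\beta\|}{\sqrt N}. \tag{12}$$
We apply this to each $\beta_j$. Since $N^{-1/2}\le\mu^2$, formula (10) follows from (3), (7) and Taylor expansion of $\bar\sigma'$. Taking $L^2$ norms in (10) and using (5) and (8) bounds $L_j$.

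Now divide (9) by $\theta_j$. The first term is $e_j+O(d^{-c})$, and the third is $O(1/(a\mu))=O(\chi)$. In the second, replacing $\xi_j$ by $g$ costs $O(\varepsilon_j)$ in norm, by (5) and (7). Replacing $\sigma'(g+b^\top s)$ by $\bar\sigma'(b^\top s)$ then costs $O_\prec(\mu^{-1}N^{-1/2})=O_\prec(d^{-1/2})$, by duality and (12). This proves the first part of (11).

Taylor's formula, (2) and (5) give, uniformly in $s$,
$$\bar f_{j+1}-\bar f_j=\eta(1-t_j)\big(\psi_j+O_\prec(\chi+\theta)\big).$$
Summing, and using $\bar f_1/t_k=O(1/K)$, proves the second part. ∎

**Lemma 4.** *We have $\hat f-\bar f_k/t_k\to0$ in $L^2$ of the test distribution. With $\bar e=\sum_{j<k}\pi_je_j$,*
$$R(\hat f)\le\|\bar e\|^2+o(1)\le\sum_{j<k}\pi_j\|e_j\|^2+o(1).$$

*Proof.* Let $\Pi$ project onto the span of the training noises. The noise component of $u$ orthogonal to this span never moves, and it is independent of $(z_k,b_k,\xi_k)$. Its product with a test noise $\zeta$ is a centered Gaussian of variance $|(I-\Pi)\zeta|^2/d$. In $L^2(\zeta)$, its standard deviation differs from $1$ by $O(\sqrt{N/D})$. The component in the span has squared length $O(NZ^2/d)$, so it contributes $O(Z\sqrt{N/D})$ in $L^2(\zeta)$. Hence $f_{w_k}-\bar f_k=O(a\sqrt{N/D})=O(d^{-3})$ in $L^2$, which proves the first claim.

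By (8), $(a/t_k)\mathbb E|z_k||b_k|\lesssim1/\mu$. By (11), $\bar f_k(0)/t_k=o(1)$. Thus $\bar f_k/t_k$ belongs to $C/\mu$ times the closed convex hull of the functions $s\mapsto\phi(\omega^\top s)$, where $|\omega|=1$, $\phi$ is 1-Lipschitz and $|\phi(0)|\le1$.

These functions have uniform metric entropy $O(1/t)$ at scale $t$. By Dudley's bound, the scaled hull has worst-case Rademacher complexity $O(\mu^{-1}N^{-1/2})=O(d^{-1/2})$. The squared loss on it is $O(N/d)$. By (11), the empirical error of $\bar f_k/t_k$ is $\|\bar e\|^2+o(1)$. The result follows from (F3) and convexity. ∎

Write $y_\perp=y-\ell^\star(s)$. From (5), (6) and Lemma 3,
$$\|e_j\|^2\le\langle e_j,y_\perp\rangle+o(1). \tag{13}$$

**Lemma 5.** *If $\|b_j\|_2\le\mu d^{-c}$, then $\psi_j=\ell^\star+o(1)$ uniformly, and $M_j=\theta_j(\sigma_2H/\rho+o(1))$.*

*Proof.* Replacing $\bar\sigma'(b_j^\top s)$ by $\sigma_1$ turns $\psi_j$ into a linear form, at cost $O_\prec(\|b_j\|_2/\mu)=o(1)$. By Lemma 3, $y-\psi_j$ is asymptotically orthogonal to linear forms. Hence $\psi_j=\ell^\star+o(1)$ and $\|e_j-y_\perp\|=o(1)$. ∎

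If $\nu<2-2\kappa$, then $T\le d^{-c}$. By (8), Lemma 5 applies at every step. Theorem 2(1) now follows from (11) and Lemma 4.

### A.4 The critical window: proof of Theorem 1

In this section $T\lesssim\sqrt{\log d}$ and $\mu\varepsilon_j\prec\mu^2\le d^{-1/2-c}$. Put $\Lambda=d/\sqrt N$, so that $\mu^2=\Lambda^2/d$ and $\Lambda\le d^{1/4-c}$. Define
$$\Gamma_j=\sum_{i<j}|M_i|,\quad \Gamma_c=\frac{\sqrt{\log\Lambda}}{\varsigma},\quad z_-=0.6\,\varsigma^2\Gamma_c,\quad W_j=d^{-1/2}e^{\max(|z^\circ|,z_-)\Gamma_j}.$$
The increments of $\Gamma_j$ are $o(1)$. For fixed $m>0$ and $\Gamma_j=t\,\Gamma_c$, (F1) gives
$$\mathbb EW_j^m\lesssim d^{-m/2}\big(\Lambda^{m^2t^2/2}+\Lambda^{0.6mt}\big). \tag{14}$$
Choose $m\in(2,4]$, $\delta\in(0,0.1)$ and $c_1>0$ such that
$$d^{-m/2}\Lambda^{m^2(1+\delta)^2/2}\le\mu^2d^{-2c_1},\qquad \Lambda^{2(1+\delta)^3}\le d^{1/2-c_1}. \tag{15}$$
This is possible because $\mu^{-2}d^{-m/2}\Lambda^{m^2/2}=(\Lambda^{m+2}/d)^{(m-2)/2}$, which is polynomially small for $m$ close to $2$. Call $j\le k$ *admissible* if $\Gamma_j\le(1+\delta)\Gamma_c$.

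**Lemma 6.** *For admissible $j$, typical neurons satisfy $\max_{i\le j}|b_i|\prec\min(1,W_j)$. If also $j<k$, then $|L_j|\prec\theta_jW_j$, and $\psi_j$ is uniformly within $o(1)$ of a linear plus quadratic form with bounded coefficients.*

*Proof.* We prove at the same time, by induction on $j$, that
$$\mathbb E\max_{i\le j}|b_i|^4\le\mu^2d^{-c_1}. \tag{16}$$
This holds at $j=1$. Assume it at $j<k$, and let $i\le j$.

Replacing $\bar\sigma'(t)$ by $\sigma_1+\sigma_2t$ changes $\psi_i$ by $O_\prec(\mu^{-1}(\mathbb E|b_i|^4)^{1/2})=o(1)$. The resulting polynomial has bounded empirical norm by (11), and hence bounded coefficients. Its linear coefficient gives $|\mathbb E z_i\Delta b_i|\lesssim\mu^2\theta_i$. Multiplying (10) by $z_i$ and averaging, we obtain
$$|L_i|\lesssim\theta_i\gamma_i,\qquad \gamma_i:=d^{-1/2}+\mathbb E z_i^2|b_i|.$$

Say that a neuron *exits* when $|b_i|$ first exceeds $\log^{-2}d$. Before that time, the quadratic term in (10) amplifies a typical neuron by at most $\exp(CTZ\log^{-2}d)\lesssim1$. Thus, for $i\le j+1$ up to and including the exit time,
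$$|b_i|\lesssim e^{|z^\circ|\Gamma_i}|b_1|+(1+|z^\circ|)\sum_{l<i}\theta_l\gamma_l\,e^{|z^\circ|(\Gamma_i-\Gamma_l)}. \tag{17}$$

For $i\le j$, neurons that have exited contribute $O_\prec(\mu^2)$ to $\gamma_i$, by (16). For $0\le t\le1.1\Gamma_c$, (F1) gives
$$\mathbb E(1+|z^\circ|)^3e^{|z^\circ|t}\lesssim e^{\varsigma^2(t+1)^2/2}\lesssim e^{z_-t}.$$
Averaging (17) against $z_i^2$ therefore yields
$$e^{-z_-\Gamma_i}\gamma_i\lesssim d^{-1/2}+\sum_{l<i}\theta_le^{-z_-\Gamma_l}\gamma_l .$$
Since $e^{CT}\prec1$, Grönwall's inequality gives $\gamma_i\prec d^{-1/2}e^{z_-\Gamma_i}$. This proves the bound on $L_i$.

Substituting in (17) gives $|b_i|\prec W_i$ for $i\le j+1$, up to the exit time. After an exit we have $1\prec W_i$, while $|b_i|\prec1$ always holds by (7). This proves the pointwise bound at $j+1$. If $j+1$ is admissible, then (16) follows at $j+1$ from $\min(1,W)^4\le W^m$, (14) and (15). ∎

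We next show that this growth is attained, even though the matrices $M_i$ need not commute.

**Lemma 7.** *Let $j=j(d)$ be admissible. Suppose that a unit vector $\omega$ satisfies $|\sum_{i<j}\omega^\top M_i\omega|\ge\Gamma_j-o(\Gamma_c)$. Then $\Gamma_j\le(1+o(1))\Gamma_c$.*

*Proof.* Suppose that $\Gamma_j/\Gamma_c\to t>1$ along a subsequence. We treat the case of a positive sum; the other case is identical with $z$ replaced by $-z$. Put
$$U(z)=e^{zM_{j-1}}\cdots e^{zM_1},\qquad \varphi(z)=e^{-z\Gamma_j}\,\omega^\top U(z)\omega.$$
The $M_i$ are real symmetric, so $|\varphi|\le1$ on the right half-plane. Also $\varphi(0)=1$ and $|\varphi'(0)|=o(\Gamma_c)$.

**Growth of the product.** Fix $\delta'\in(0,\delta)$ and set $z_*=2\varsigma^2\Gamma_j$. Let $e^{-S}$ be the maximum of $|\varphi|$ on $I_0=[z_*,(1+\delta')z_*]$. By Hopf's lemma and scaling, the harmonic measure of $I_0$ in the slit half-plane is at least $c_{\delta'}z/z_*$ at small $z>0$. By (F2),
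$$\log|\varphi(z)|\le-c_{\delta'}Sz/z_*.$$
Letting $z\downarrow0$ gives $S=o(\Gamma_c^2)=o(\log d)$. Cauchy's estimate gives $|\varphi'|\le1$ on $I_0$. Hence there is an interval $I\subset I_0$ of length $d^{-o(1)}$ on which $|U(z)|\ge d^{-o(1)}e^{z\Gamma_j}$.

**Growth of the neurons.** If $z^\circ\in I$, then $W_j=d^{-1/2}e^{z^\circ\Gamma_j}\le d^{-c_1}$ by (15). For typical such neurons, Lemma 6 and (10) give
$$b_{i+1}=e^{z^\circ M_i}b_i+z^\circ L_i+O(d^{-c}\theta_iW_i).$$
It follows that $b_j=U(z^\circ)b_1+F(z^\circ)+O(d^{-c}W_j)$ for a deterministic function $F$. The vector $b_1$ is centered and independent of $z^\circ$. Thus the main term has conditional second moment at least $|U(z^\circ)|^2/d\ge d^{-o(1)}W_j^2$. By (F1),
$$\mathbb E|b_j|^2\ge d^{-1-o(1)}\exp\Big(2z_*\Gamma_j-\frac{(1+\delta')^2z_*^2}{2\varsigma^2}\Big)=d^{-1-o(1)}\Lambda^{t^2(4-2(1+\delta')^2)}.$$
For small $\delta'$ this exceeds $\mu^2d^{c}$. But (8) gives $\|b_j\|_2\prec\mu$, a contradiction. ∎

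*Proof of Theorem 1.* Put $h_*=|\sigma_2||H|/\rho$. By Lemma 1 and the definition of $K_c$, we have $h_*T/\Gamma_c\to\lambda$.

Fix $t<1$. As long as $\Gamma_j\le t\,\Gamma_c$, Lemma 6 and (14) give $\|b_j\|_2\le\mu d^{-c}$. Lemma 5 then applies, and
$$\Gamma_{j+1}=(h_*+o(1))\sum_{i\le j}\theta_i. \tag{18}$$

*Part 1.* Choose $t\in(\lambda,1)$. By (18), Lemma 5 applies at every step. We conclude by (11) and Lemma 4.

*Part 2.* By (13), $\|e_j\|^2\le R_1-\|e_j-y_\perp\|^2+o(1)$. By Lemma 4, it suffices to bound $\sum_j\pi_j\|e_j-y_\perp\|^2$ away from zero. If it tended to zero along a subsequence of our training sets, then
$$\sum_{j<k}|M_j-\theta_j\sigma_2H/\rho|=o(\Gamma_c).$$
This gives $\Gamma_k/\Gamma_c\to\lambda>1$, so some admissible $j$ has $\Gamma_j/\Gamma_c$ converging to a limit above $1$. An eigenvector of $H$ whose eigenvalue has largest modulus then contradicts Lemma 7.

*Part 3.* For admissible $j<k$, Lemma 6 and $\langle e_j,s\rangle=o(1)$ give
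$$\psi_j=q^\star-\varkappa_j(q^\star-\ell^\star)+o(1)$$
with $\varkappa_j$ bounded. By (11), $M_j=\theta_j(\varkappa_j\sigma_2H/\rho+o(1))$. Inequality (13) becomes $\varkappa_j^2\le\varkappa_j+o(1)$, so $\varkappa_j\ge-o(1)$.

Lemma 7 therefore applies at every admissible index. As the increments of $\Gamma_j$ vanish, every $j\le k$ is admissible and $\Gamma_k\le(1+o(1))\Gamma_c$. The matching lower bound follows from (18). Hence $\sum_j\pi_j\varkappa_j\to1/\lambda$, and we conclude by (11) and Lemma 4. ∎

### A.5 Beyond the critical window: proof of Theorem 2(2)

Here $d^c\le T\le\chi/\mu$. Some neurons may now leave the linear regime. We avoid describing them by comparing two neurons that do not.

**Lemma 8.** *Let $J\le k$, let $\omega$ be a unit vector, and let $I\subset[-1,1]$ be an interval. Let $P$ satisfy $P|I|\to\infty$ and $P\varepsilon_J\le1$. Then there are two neurons with the same weight $z_1=z\in I$, both satisfying $\max_{j\le J}|b_j|\le P\varepsilon_J$. Their difference $\tilde b_j$ satisfies $|\sqrt d\,\tilde b_1-\omega|\le1/8$ and*
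$$\tilde b_{j+1}=(I_p+zM_j)\tilde b_j+O_\prec\Big(\|\beta_j\|P\varepsilon_J\max_{i\le j}|\tilde b_i|\Big),\qquad j<J. \tag{19}$$

*Proof.* **Choice of the pair.** Call a neuron *good* if it is typical and satisfies the bound on $\max|b_j|$. By (8), the other neurons have probability $O(P^{-2})$.

Put $\hat\alpha=\alpha/|\alpha|$, and consider the line of neurons $(b_1,g+t\hat\alpha)$ with $|t|\le C_1$, for a large constant $C_1$. Draw $g$ Gaussian, $t$ uniformly, and $\sqrt d\,b_1$ uniformly in the ball of radius $1/16$ about $\omega$ or about $0$. Each of these two laws has a density bounded in $L^2$ with respect to the law of the neurons. Under each, the neurons that are not good therefore have probability $O(1/P)$.

Since $\|\hat\alpha\|_\infty\lesssim N^{-1/2}$, Taylor expansion and the law of large numbers give
$$z^\circ(g+t\hat\alpha)=z^\circ(g)+\sigma_1\|\alpha\|t+o(1)$$
uniformly in $t$, with probability $1-o(1)$. By Markov's inequality, we can fix such a $g$ with $|z^\circ(g)|\le2\varsigma$, and one $b_1$ from each ball, so that on both lines the values of $t$ that are not good have length $O(1/P)$.

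On each line, $t\mapsto z_1$ is $O(1)$-Lipschitz. By Lemma 1, it takes values above $1$ and below $-1$. Its values at good points thus cover $[-1,1]$ up to length $O(1/P)$. The two lines therefore share such a value in $I$.

**Evolution of the difference.** Put $X_j=\max_{i\le j}|\tilde b_i|$ and $D_j=\|\tilde\xi_j\|+|\tilde z_j|$. Then $D_1\lesssim N^{-1/2}\lesssim\mu X_1$. By (3),
$$D_{j+1}\le D_j+C\mu^2\big(\|\beta_j\|X_j+\|\beta_j\|_\infty D_j\big).$$
By (6), $\sum_j\mu^2\|\beta_j\|_\infty\lesssim\chi$. Hence $D_j\lesssim\mu X_j$.

Now apply the mean value theorem to $\sigma'$ in the update of $b$. By (7), the intermediate preactivations are within $O_\prec(P\varepsilon_J)$, in the norm $\|\cdot\|$, of the Gaussian vector of the first neuron. Also $|z_j-z|\prec\varepsilon_J$. The second term of (12) then gives (19). ∎

*Proof of case (a).* Write $y=q_1s+q_2s^2$, where $q_2\ne0$. We claim that $\sum_{j<k}\theta_j\mathcal E_j\le\log^2d$. Given this, (5) and Lemma 4 yield $R(\hat f)\lesssim T^{-1}\log^2d+o(1)\to0$.

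Otherwise, let $J\le k$ be the first index with $\sum_{j<J}\theta_j\mathcal E_j>\log^2d$. Cauchy–Schwarz gives $B_J\prec\sqrt T$, so $B_J\varepsilon_J\prec\mu T\le\chi$. By Lemma 3, (6) and (2),
$$\sum_{j<J}|L_j|\prec\chi,\qquad \sum_{j<J}\|\beta_j\|\|Y_j-y\|\prec\sqrt T(\eta+\mu^2)\le\theta+\chi.$$
We have $\langle\beta_j,Y_j\rangle=\theta_j\mathcal E_j/\rho$ and $\langle\beta_j,y\rangle=q_1L_j/\sigma_1+q_2M_j/\sigma_2$. Therefore
$$\sum_{j<J}\Big|M_j-\frac{\sigma_2}{q_2\rho}\theta_j\mathcal E_j\Big|=o(1).$$

Apply Lemma 8 with $P=\log d$ and $I=\pm[1/2,1]$, with the sign of $\sigma_2/q_2$. It gives
$$\tilde b_{j+1}=\Big(1+\Big|\frac{z\sigma_2}{q_2\rho}\Big|\theta_j\mathcal E_j\Big)\tilde b_j+O(\delta_jX_j),\qquad \sum_{j<J}\delta_j=o(1).$$
The products of the leading factors are nondecreasing. After dividing by them, Grönwall's inequality shows that $\tilde b_J$ equals $(1+o(1))\tilde b_1$ times the full product. Thus $|\tilde b_J|\gtrsim d^{-1/2}e^{c\log^2d}$, contradicting $|\tilde b_J|\le2$. ∎

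*Proof of case (b).* Put $P=1/\eta_0$. Then $T\le Pd^{-c}$ and $\varepsilon_k\lesssim P/\sqrt d$. Set
$$z_+=T^{-1}\log^2d,\qquad U_j(z)=(I_p+zM_{j-1})\cdots(I_p+zM_1).$$
We have $z_+\sum_{j<k}|M_j|\lesssim\log^2d$ and $S:=z_+^2\sum_{j<k}|M_j|^2=o(1)$.

**A bound on the real axis.** We claim that $|U_j(z)|\le P^3$ for all $j\le k$ and real $|z|\le z_+$. Otherwise, let $J$ be the first index at which this fails. The bound $2P^3$ still holds up to $J$.

For suitable unit vectors, $|\omega'^\top U_J(z)\omega|$ exceeds $P^3$ at some point of $[-z_+,z_+]$. On this interval, $\omega'^\top U_J(z)\omega$ is within $1$ of its Taylor polynomial of degree $C\log^2d$. By Markov's inequality for polynomials, its modulus exceeds $P^3/2$ on an interval $I$ of length $cz_+\log^{-4}d$. Since $P|I|\to\infty$, Lemma 8 applies.

For $j\le J$,
$$\det U_j(z)\det U_j(-z)=\prod_{i<j}\det(I_p-z^2M_i^2)\ge1/2.$$
Hence $|U_j(z)^{-1}|\lesssim P^{6p-3}$, and every partial product has norm $O(P^{6p})$. Summing (19) gives
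$$\tilde b_j=U_j(z)\tilde b_1+O_\prec(P^{6p+3}d^{-1/2}X_j)=U_j(z)\tilde b_1+o(X_j),$$
because $P\le d^{1/(20p)}$. It follows that $X_J\lesssim P^3/\sqrt d$, and then that $|\tilde b_J|\ge(1/4-o(1))P^3/\sqrt d$. This contradicts $|\tilde b_J|\le2P\varepsilon_J\lesssim P^2/\sqrt d$, and proves the claim.

**A bound on the derivative.** For any unit vector $\omega$, let $\varphi(z)=e^{Sz^2/2}\,\omega^\top U_k(z_+z)\omega$. Then $\log|\varphi|$ is at most $0$ on the imaginary axis, $C\log d$ on $[-1,1]$, and $C\log^2d$ on the unit disc.

Applying (F2) in each quarter of the disc gives $\log|\varphi(z)|\le C\log d$ for $|z|\le\log^{-1/2}d$. Applying it again in the right and left halves of this smaller disc gives $\log|\varphi(z)|\le C|z|\log^{3/2}d$. Since $\varphi(0)=1$, we obtain $|\varphi'(0)|\lesssim\log^{3/2}d$. Therefore
$$\Big|\sum_{j<k}M_j\Big|\lesssim\frac{T}{\sqrt{\log d}}.$$

Thus $\bar e$ is asymptotically orthogonal to quadratic forms, and also to linear forms by Lemma 3. By (13) and convexity,
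$$\|\bar e\|^2\le\langle\bar e,y-q^\star\rangle+o(1).$$
So $\|\bar e\|^2\le R_2+o(1)$, and Lemma 4 concludes the proof. ∎

### A.6 Auxiliary results

**(F1) Moderate deviations.** The variable $z^\circ$ is a sum of $N$ independent centered terms of sub-Gaussian norm $O(N^{-1/2})$. Expanding their cumulant generating functions gives
$$\mathbb Ee^{tz^\circ}=e^{\varsigma^2t^2/2+o(1)}\qquad\text{for }|t|\le\log^2d.$$
Let $I\subset[-\log d,\log d]$ be a closed interval of length at least $d^{-o(1)}$, and let $z_I$ be its point of largest modulus. Then
$$\mathbb P(z^\circ\in I)\ge d^{-o(1)}e^{-z_I^2/(2\varsigma^2)}.$$
Indeed, under the exponential tilt with parameter $z_I/\varsigma^2$, the Berry–Esseen theorem gives $I$ probability at least $c\min(1,|I|)-O_\prec(N^{-1/2})$. Undoing the tilt gives the bound.

**(F2) Two-constants theorem** (see [14]). Let $\varphi$ be bounded and analytic on one of the domains used above, and continuous up to its boundary. Suppose that $\log|\varphi|\le C'$ on a part of the boundary whose harmonic measure at $z$ is $\mathrm{hm}(z)$, and that $\log|\varphi|\le C''$ on the rest. Then
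$$\log|\varphi(z)|\le C'\,\mathrm{hm}(z)+C''(1-\mathrm{hm}(z)).$$
In a half-disc of radius $r$ centered at $0$, the arc has harmonic measure at most $\frac4\pi\arctan(|z|/r)\le2|z|/r$. By squaring, the corresponding bound in a quarter of the unit disc is $2|z|^2$.

**(F3) Generalization for smooth losses** [16, Theorem 1]. Consider a class with worst-case Rademacher complexity $\mathcal R$ on $N$ points, on which the squared loss is at most $B$. With probability at least $1-1/N$, every function in the class with empirical error $\hat R$ has test error at most
$$\hat R+C\big(\sqrt{\hat R\,\Upsilon}+\Upsilon\big),\qquad \Upsilon=\mathcal R^2\log^3N+\frac{B\log N}{N}.$$
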